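# Multi-pass SGD on a single neuron is a universal first-order method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient-based training is widely expected to be statistically weaker than algorithms designed for a given model, such as Bayes Approximate Message Passing (AMP) or spectral methods with transformed labels. Fan and Wang recently derived the high-dimensional limit of multi-pass Stochastic Gradient Descent (SGD), and asked which errors it can achieve in a large but fixed number of epochs.

We answer this question when the weight decay may follow a deterministic schedule. Consider one neuron with the squared loss and a softplus, GELU or SiLU activation, trained on Gaussian multi-index data. SGD at a constant learning rate, paused finitely many times to multiply the weights by predetermined real numbers, approximates the output of any first-order method in a dimension-free number of epochs. In particular, it attains the Bayes AMP error. With polynomially long schedules and no warm start, it also attains the optimal spectral threshold in even single-index models, and it learns every single-index model of generative exponent $k\ge2$ from $O(d^{k/2})$ samples.

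## 1. Introduction

SGD keeps one parameter vector in memory and sees the data only through the gradients of one loss. The best known algorithms for high-dimensional estimation transform the labels, store several iterates, and correct for the re-use of samples. This paper asks how much accuracy is lost by insisting on SGD.

We observe $n$ samples from a Gaussian multi-index model $y=\sigma^*(x^\top\theta^*,\zeta)$, with $\theta^*\in\mathbb R^{d\times k^*}$, and train a single neuron on the empirical risk
$$R(\theta)=\sum_{i=1}^n\ell(x_i^\top\theta,y_i),\qquad\theta\in\mathbb R^d .$$
Fan and Wang [FW26] characterized multi-pass SGD on such risks for $n\asymp d$. They conclude by asking which training and generalization errors SGD can achieve over a large fixed number of epochs, and how these compare with optimal procedures. Three lines of work bear on this question.

1. *Optimal algorithms.* For $n\asymp d$, Bayes AMP has the smallest error among first-order methods [CMW20, MWu24], and it is often Bayes-optimal [BKM+19]. In even models, spectral methods with a transformed label succeed above an explicit threshold [LL20, MM19]. For generative exponent $k\ge2$, order $d^{k/2}$ samples suffice, with matching statistical query and low-degree lower bounds [DPLB24].

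2. *Training with prescribed hyperparameters.* Online SGD is governed by the information exponent, which can exceed the generative exponent [BGJ21]. Gaps between gradient dynamics and the optimal algorithms are reported in [SBC+20, MWa26, MZ26]. For a truncated quadratic link, gradient descent succeeds once $n/d$ is a large constant [KJW+26].

3. *Sample re-use.* Revisiting a sample transforms its label implicitly. This gives a nonzero overlap for generative exponent one [DTA+24, FW26]. With modified updates, it gives sample size $d\,\mathrm{polylog}(d)$ for exponent two [LOSW24, ADK+24]. For larger exponents, $\tilde O(d^{k/2})$ samples are achieved in [CWL+26] with a modified gradient oracle and weight perturbations.

These results suggest that SGD imitates the optimal algorithms only qualitatively. We show that it matches them once its two scalar hyperparameters are treated as schedules, with no change to the loss, the architecture or the sampling rule.

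### 1.1. Summary of results

All schedules below are nonnegative and fixed before the data are drawn. Like Bayes AMP, they depend on the law of $y$ given $x^\top\theta^*$. The batch size is arbitrary.

1. In $O(1)$ epochs, SGD approximates the output of any first-order method, as defined in (2) below, and hence its training and test errors (Theorem 2.5). It attains the Bayes AMP error in every multi-index model (Theorem 2.6).

2. In even single-index models, polynomially many steps give weak recovery down to the optimal spectral threshold, and then the Bayes AMP error (Theorem 2.7).

3. For every generative exponent $k\ge2$, polynomially many steps recover $\theta^*$ from $Cd^{k/2}$ samples, with no logarithmic factor (Theorem 2.8).

4. The schedules contain steps where the weight decay overshoots and reverses the sign of the weights. Without them, gradient flow from zero can fail for all time (Proposition 3.1).

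### 1.2. Related literature and technical innovations

Abbe and Sandon [AS20] and Abbe et al. [AKM+21] showed that SGD can emulate general learning algorithms by building the algorithm into a large differentiable model. Here the model is one standard neuron with $d$ parameters, and only scalars can be chosen. The proof has three parts.

- *Computing in one register.* Write $V=\nabla R$. If a schedule translates every starting point by $c$, then a longer schedule translates every starting point by $V(c)$. So SGD can evaluate any nested linear combination of gradients without storing intermediate results. This adapts the saturation method of control theory [JK85, AS05] and the compute-and-undo technique of [BC92].

- *Reading a diagonal.* Nested gradients are much more restricted, a priori, than AMP iterates: for the squared loss, $V$ is affine in $y$. However, the difference of the Hessians at two nearby points of large norm is concentrated on a thin wedge of samples. Placing an operator between two such differences and summing over wedges extracts its diagonal. We deduce that the available sample weights form an algebra, which then contains every label transformation.

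- *Isolating samples.* At polynomial precision each wedge holds at most one sample, so the transformations become accurate on all samples at once. Related thresholding ideas are used to extract samples from gradients of engineered models in [AKM+21, FGC+22].

The estimators that we emulate are known ones, or small variants. The new content is that SGD computes them.

**Notational conventions.** For $\theta\in\mathbb R^d$, write $|\theta|=\|\theta\|_2/\sqrt d$. Matrix norms are operator norms, and scalar functions act row-wise. "W.h.p." means with probability tending to one.

## 2. Main results

### 2.1. Model and dynamics

Let $X$ have rows $x_i^\top$ and let $f=\partial_\xi\ell$, so that $V(\theta)=X^\top f(X\theta,y)$. Primes denote derivatives in $\xi$. SGD with batch size $\kappa\in\{1,\dots,n\}$ is
$$\theta^{t+1}=(1-\lambda^t)\theta^t-\frac{\eta^t}{\kappa}\sum_{i\in S^t}f(x_i^\top\theta^t,y_i)\,x_i,\tag{1}$$
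where the $S^t$ are independent uniform subsets of size $\kappa$. We write $\theta^{\rm SGD}$ for the last iterate.

**Definition 2.1.** A *schedule* is a finite deterministic sequence of pairs $(\eta^t,\lambda^t)\in[0,\infty)^2$. It is *simple* if there are constants $K,\bar\eta,\beta_j,\tau_j$, independent of $n,d,\kappa$, such that for $j=1,\dots,K$ it multiplies $\theta$ by $\beta_j\in\mathbb R$ and then takes $\lfloor\tau_jn/\kappa\rfloor$ steps with $(\eta,\lambda)=(\bar\eta\kappa,0)$.

Multiplication by $\beta\le1$ is the step $(0,1-\beta)$. Multiplication by $\beta>1$ is multiplication by $-\beta$ and then by $-1$. A simple schedule runs for $O(1)$ epochs, at the learning-rate scaling of [FW26].

A *first-order method* is specified by Lipschitz functions $\varphi_j$ and numbers $\alpha_j$, for $j\le m$, all independent of $n,d$. It computes
$$c^j=X^\top\varphi_j(Xc^1,\dots,Xc^{j-1},y),\qquad\hat\theta=\sum_{j\le m}\alpha_jc^j.\tag{2}$$
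This is the class of [CMW20], without side information and with linear operations on $\mathbb R^d$. Coordinate-wise nonlinearities on $\mathbb R^d$ are excluded because (1) is rotation-equivariant.

### 2.2. Model assumptions

**Assumption 2.2 (Data).** The $x_i\sim\mathcal N(0,I_d/d)$ are i.i.d., and $\theta^{*\top}\theta^*=dI_{k^*}$ with $k^*$ fixed. The labels are $y_i=\sigma^*(x_i^\top\theta^*,\zeta_i)$, with independent i.i.d. noise $\zeta_i\in\mathbb R$. The fixed measurable map $\sigma^*$ takes values in a compact set $\mathcal Y\subset\mathbb R$, and $y_i$ is not a.s. constant.

We write $(w,y)$ for a pair distributed as $(\theta^{*\top}x_i,y_i)$.

**Assumption 2.3 (Loss).** The functions $f,f',f''$ are continuous on $\mathbb R\times\mathcal Y$, and:

(a) $|f''(\xi,y)|\le C/(1+\xi^2)$;

(b) $\mathbb P(f(0,y)\ne0)>0$;

(c) if $c\in\mathbb R$ and $y,\tilde y\in\mathcal Y$ satisfy $f'(c\xi,y)=f'(\xi,\tilde y)$ for all $\xi$, then $c=1$ and $y=\tilde y$.

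Condition (c) says that the curvature of the loss identifies the sample. It implies that $f'(\cdot,y)$ is never constant. Our main example is the following.

**Assumption 2.4 (Smoothed ReLU).** The loss is $\ell=\frac12(\sigma(\xi)-y)^2$. The activation $\sigma$ is smooth, $\sigma(\xi)-\sigma(-\xi)=\xi$, $\sigma''(0)\ne0$, and $\sigma$ and its derivatives decay exponentially at $-\infty$.

Softplus, GELU and SiLU all qualify. Here
$$f(0,y)=\tfrac12(\sigma(0)-y),\qquad f'(0,y)=\tfrac14+(\sigma(0)-y)\sigma''(0),\qquad f''(0,y)=\tfrac32\sigma''(0),$$
and Assumption 2.3 follows. For positive labels, Assumption 2.3 also covers the squared loss with $\tanh$ activation, and the convex loss $\log\cosh(\xi-y)$.

### 2.3. A bounded number of epochs

Here Assumptions 2.2 and 2.3 hold, $n/d\to\gamma\in(0,\infty)$, and the initialization is arbitrary.

**Theorem 2.5.** For every first-order method and every $\epsilon>0$, there is a simple schedule such that, for all large $d$,
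$$\mathbb P\big(|\theta^{\rm SGD}-\hat\theta|\le\epsilon\big)\ge1-\epsilon .$$

For a $k^*\times k^*$ matrix $0\preceq Q\prec I$, let $\omega\sim\mathcal N(0,Q)$ and $w-\omega\sim\mathcal N(0,I-Q)$ be independent, and let $y=\sigma^*(w,\zeta)$. Define
$$g=(I-Q)^{-1}\mathbb E[w-\omega\mid\omega,y],\qquad\Psi(Q)=\mathbb E[gg^\top],\qquad\mathrm{SE}(Q)=I-(I+\gamma\Psi(Q))^{-1}.\tag{3}$$
The recursion $Q_0=0$, $Q_{t+1}=\mathrm{SE}(Q_t)$ is the state evolution of Bayes AMP [TDD+24].

**Theorem 2.6.** For every $t$, unit vector $a\in\mathbb R^{k^*}$ and $\epsilon>0$, there is a simple schedule such that, for all large $d$, with probability at least $1-\epsilon$,
$$|\theta^{\rm SGD}-\theta^*a|^2\le1-a^\top Q_ta+\epsilon .$$

This matches the lower bounds for first-order methods in [CMW20, MWu24]. It is the Bayes risk whenever AMP is Bayes-optimal.

### 2.4. Polynomially many steps

Here Assumptions 2.2 and 2.4 hold and $k^*=1$. A schedule is *polynomial* if its length is at most a fixed power of $d$.

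Call the model *even* if $(w,y)$ and $(-w,y)$ have the same law. Then $Q_t\equiv0$, so Theorem 2.6 gives nothing. Set
$$\psi_*=\mathbb E[w^2-1\mid y],\qquad q_+=\inf\big(\{q\in(0,1):\mathrm{SE}(q)\le q\}\cup\{1\}\big).$$

**Theorem 2.7.** Suppose that the model is even and $n/d\to\gamma>1/\mathbb E\psi_*^2$. Then $q_+>0$. For every $\epsilon>0$, there is a polynomial schedule such that, from any initialization and for all large $d$, with probability at least $1-\epsilon$,
$$\min_\pm|\theta^{\rm SGD}\pm\theta^*|^2\le1-q_++\epsilon .$$

The threshold $1/\mathbb E\psi_*^2$ is that of the optimal spectral method [MM19]. For noiseless phase retrieval, recorded for instance as $y=\tanh(w^2)$, it equals the information-theoretic threshold $1/2$. In that model $q_+=1$ above a threshold numerically close to $1.13$ [BKM+19]. Randomly initialized AMP was shown to reach these two thresholds in [CSX26].

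The *generative exponent* is the least $k\ge1$ with $\mathbb E[\mathrm{He}_k(w)\mid y]\not\equiv0$, where $\mathrm{He}_k$ is the monic Hermite polynomial.

**Theorem 2.8.** Suppose that the generative exponent is $k\ge2$, and that $\theta^0\sim\mathcal N(0,I_d)$ is independent of the data. For every $\epsilon>0$ there is $C$ with the following property. If $Cd^{k/2}\le n\le d^{O(1)}$, there is a polynomial schedule such that, for all large $d$, with probability at least $1-\epsilon$,
$$\frac{|\langle\theta^{\rm SGD},\theta^*\rangle|}{\|\theta^{\rm SGD}\|_2\|\theta^*\|_2}\ge1-\epsilon .$$

## 3. Discussion

### 3.1. The role of sign reversals

Nonnegative weight decay that acts continuously in time does not suffice in general.

**Proposition 3.1.** Suppose that Assumptions 2.2 and 2.4 hold with $k^*=1$, that $\mathbb E[yw]=\mathbb E[y(w^2-1)]=0$, and that $\mathbb Ef'(0,y)>0$. There is $C$ such that, if $n/d\to\gamma$, then w.h.p. every solution of
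$$\dot\theta_t=-\eta_tV(\theta_t)-\lambda_t\theta_t,\qquad\theta_0=0,\qquad\eta_t,\lambda_t\ge0,$$
satisfies $|\langle\theta_t,\theta^*\rangle|\le C\gamma^{-1/4}\|\theta_t\|_2\|\theta^*\|_2$ for all $t$.

*Proof.* We may take $\gamma$ large. Let $a=V(0)$ and $\mu=\gamma\mathbb Ef'(0,y)$. By Lemmas B.1 and D.1, w.h.p. $|a|\asymp\sqrt\gamma$, $\langle a,\theta^*\rangle=o(d)$ and $\|\nabla^2R(0)-\mu I\|=O(\sqrt\gamma)$.

On the ball $|\theta|\le2|a|/\mu$, at most $O(\gamma^{-1/2}n)$ samples have $|x_i^\top\theta|>\gamma^{-1/4}$. By a union bound, every submatrix of $X$ with that many rows has squared norm $O(\sqrt\gamma\log\gamma)$. Hence $\|\nabla^2R-\mu I\|=O(\gamma^{3/4})$ on the ball, and there
$$V(\theta)=a+\mu\theta+r(\theta),\qquad|r(\theta)|=O(\gamma^{-1/4})|a|.$$
So the ball is invariant. By Duhamel's formula, $\theta_t$ is a nonnegative combination of the vectors $-a-r(\theta_s)$, which gives the claim. ∎

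### 3.2. Scope of the results

Some condition like Assumption 2.3(c) is needed for the gradient to carry enough information. For least squares and logistic regression, $V$ depends on the labels only through $X^\top y$.

The theorems establish the existence of schedules. These use a small $\bar\eta$ and a very large dynamic range, and we do not propose them for practice. They imply that a lower bound for multi-pass SGD stronger than the AMP bound, such as one based on the information exponent, must restrict the schedule.

## 4. Conclusion

For one neuron and a standard loss, suitable hyperparameter schedules close the gap between SGD and the best known algorithms. The long-time behavior of SGD with constant hyperparameters is not addressed here. Two further questions remain open:

1. How few epochs suffice to come within $\epsilon$ of the Bayes AMP error?
2. Can the schedule in Theorem 2.7 be shortened to $O(\log d)$ epochs?

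## Appendix A. Control of SGD by rescaling

We treat two regimes together. In the *bounded regime*, a number is *tame* if it does not depend on $n,d$. In the *polynomial regime*, it is tame if its absolute value is at most a fixed power of $d$. Statements about a tame number of objects are understood uniformly over those objects.

We restrict to a set $\mathcal E$ of data sets on which
$$\|X\|\le2+\sqrt{n/d},\qquad\max_i\big|\|x_i\|_2^2-1\big|\le d^{-1/3}.$$
These bounds hold w.h.p. Further conditions are added to $\mathcal E$ as they arise. There is a tame $L\ge1$ such that, on $\mathcal E$, $V$ is $L$-Lipschitz, $|V(0)|\le L$, and
$$d^{-1}\sum_i\|x_i\|_2^2f(x_i^\top\theta,y_i)^2\le L^2(1+|\theta|^2).$$

A *word* is a finite sequence of *letters*. A letter is a rescaling $D_\beta\theta=\beta\theta$, or the time-$h$ flow $\Phi_h$ of $\dot\theta=-V(\theta)$ with $|h|\le1/L$. Let $T_c\theta=\theta+c$.

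**Definition A.1.** A data-dependent map $F$ is *implementable* if, for every tame $B\ge1$, there are a tame $K\ge1$ and a data-independent word of at most $K$ letters with the following property. For every data set in $\mathcal E$, every $|\theta|\le B$, and arbitrary errors of size at most $1/K$ added after each letter, all intermediate points have size at most $K$ and the final point is within $1/B$ of $F(\theta)$. In the bounded regime, the word must not depend on $n,d$.

A data-dependent vector $c$ is *reachable* if $T_c$ is implementable.

Reachable vectors have tame size. We use two elementary rules throughout.

- A map is implementable if, for every tame $B$, it is within $1/B$ of an implementable map on the ball of radius $B$.
- Suppose that $M$ maps are each executed with error $\delta$, and that all their partial compositions are $P$-Lipschitz. Then the total error is at most $MP\delta$, by telescoping.

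**Lemma A.2.** Let $F$ be implementable, $B$ tame and $\epsilon>0$. There is a schedule such that, on $\mathcal E$ and for $|\theta^0|\le B$, we have $|\theta^{\rm SGD}-F(\theta^0)|\le1/B$ with probability at least $1-\epsilon$. It is polynomial in the polynomial regime. It is simple in the bounded regime if all flow times are positive.

*Proof.* Rescalings are executed exactly. Put $\nu=\bar\eta\kappa/n$. For $h>0$, execute $\Phi_h$ by $\lfloor h/\nu\rfloor$ steps $(\bar\eta\kappa,0)$. Each step is $\theta\mapsto\theta-\nu V(\theta)+\xi$, where $\xi$ is conditionally centered. The variance formula for sampling without replacement gives
$$\mathbb E[|\xi|^2\mid\theta]\le\nu\bar\eta L^2(1+|\theta|^2).$$
For $h<0$, replace each of the $\lfloor|h|/\nu\rfloor$ steps by the pair $(\bar\eta\kappa,2),(0,2)$, which reverses the sign of the gradient term.

Take $\bar\eta\le1/L$. Since $|h|L\le1$, the discrete Grönwall inequality bounds the mean squared distance to $\Phi_h(\theta)$ by $C\bar\eta L(1+|\theta|^2)$. By Markov's inequality, some letter has error above $1/K$ with probability at most $C\bar\eta LK^5$. Choose $\bar\eta$ to make this at most $\epsilon$. ∎

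**Lemma A.3.** The reachable vectors contain $0$. They are closed under $c\mapsto V(c)$, and under linear combinations with a tame number of tame deterministic coefficients. These operations introduce only positive flow times.

*Proof.* Use $T_{c+c'}=T_cT_{c'}$, and $T_{\alpha c}=D_\alpha T_cD_{1/\alpha}$ for $|\alpha|\ge1$. A smaller coefficient is a difference of two such coefficients.

Since $|\Phi_h(\theta)-\theta+hV(\theta)|\le h^2L^2(1+|\theta|)$,
$$D_{1/\delta}T_{-c}\Phi_hT_cD_\delta\,\theta=\theta-\frac h\delta V(c+\delta\theta)+O\Big(\frac{h^2L^2(1+|c|+|\delta\theta|)}{|\delta|}\Big).\tag{4}$$
Take $h>0$ and $\delta=-h$. The right side is then $\theta+V(c)+O(hL^2(1+|c|+|\theta|))$. The left side is implementable whenever $1/h$ is tame. Hence $T_{V(c)}$ is implementable. ∎

In the polynomial regime, call a matrix *accessible* if it can be approximated to every polynomial accuracy by matrices
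$$\alpha_0I+\sum_{j\le M}\alpha_j\nabla^2R(c_j),\tag{5}$$
with $M$ and the $\alpha_j$ tame and deterministic, and the $c_j$ reachable.

**Lemma A.4.** Let $A$ be accessible and $c$ reachable. Then $Ac$ is reachable. If also $\|A\|=O(\log d)$ on $\mathcal E$, then $e^A$ is implementable and $e^Ac$ is reachable.

*Proof.* By approximation, we may assume that $A$ equals (5). The Hessian has a polynomial Lipschitz constant. So $(V(c_j+\delta c)-V(c_j))/\delta$ approximates $\nabla^2R(c_j)c$ to any polynomial accuracy, which proves the first claim.

For the second, let $1/\tau$ be a large tame integer. Below, $O(\cdot)$ hides tame factors that do not depend on $\tau$. Apply (4) with $c=c_j$, $h=-\tau\alpha_j$ and $\delta=\sqrt\tau$, and then translate by $-\alpha_j\sqrt\tau\,V(c_j)$. On a tame ball, the result is
$$(I+\tau\alpha_j\nabla^2R(c_j))\theta+O(\tau^{3/2}).$$
The product of these $M$ matrices and $1+\tau\alpha_0$ is $e^{\tau A}+O(\tau^2)$. Repeat the cycle $1/\tau$ times. Partial products have norm $O(e^{\|A\|})$, which is tame, so the result is $e^A\theta+O(\sqrt\tau)$. Finally, $T_{e^Ac}=e^AT_ce^{-A}$. ∎

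## Appendix B. The closure of the gradient

### B.1. The high-dimensional limit

Let $H$ be a separable infinite-dimensional real Hilbert space. Let $G:H\to L^2(\Omega)$ be an isonormal Gaussian process, where $\Omega$ is generated by $G$ and an independent noise variable $\zeta$. Fix an orthonormal tuple $\mathsf e=(\mathsf e_1,\dots,\mathsf e_{k^*})$, and set $w=G\mathsf e$ and $y=\sigma^*(w,\zeta)$. Fix any linear isometry $J:L^2(\Omega)\to\mathsf e^\perp$. Define
$$\mathsf X=G+\gamma^{-1/2}J^*,\qquad\mathsf X^\top=\gamma\mathsf X^*=\gamma G^*+\sqrt\gamma J,$$
$$\mathsf V(\mathsf c)=\mathsf X^\top f(\mathsf{Xc},y),\qquad\mathsf A_a=\mathsf X^\top a\,\mathsf X\quad\text{for }a\in L^\infty(\Omega).$$

A *program* is a fixed finite list of vectors $c^j\in\mathbb R^d$ that starts with the columns of $\theta^*$. Each further vector is a linear combination of earlier ones, or equals $X^\top\varphi(Xc^1,\dots,Xc^{j-1},y)$ with $\varphi$ continuous and of linear growth. The same recursion with $(\mathsf e,\mathsf X)$ in place of $(\theta^*,X)$ defines the *limits* $\mathsf c^j\in H$.

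**Lemma B.1.** For every program, $d^{-1}\langle c^i,c^j\rangle\to\langle\mathsf c^i,\mathsf c^j\rangle$ in probability. The empirical law of the rows of $(y,Xc^1,Xc^2,\dots)$ converges in Wasserstein-2, in probability, to the law of $(y,\mathsf{Xc}^1,\mathsf{Xc}^2,\dots)$.

*Proof.* This is the conditioning argument of [Bol14, BM11]. Normalize inner products by $d$ on $\mathbb R^d$ and by $n$ on $\mathbb R^n$. We construct orthonormal families $\hat u_1,\dots,\hat u_p\in\mathbb R^n$, $\hat e_1,\dots,\hat e_{k^*+p}\in\mathbb R^d$ and $u_1,\dots,u_p\in L^2(\Omega)$, and put $\mathsf e_{k^*+l}=Ju_l$. They satisfy:

- The rows of $(y,\hat u_\cdot,X\hat e_\cdot)$ converge to $(y,u_\cdot,\mathsf{Xe}_\cdot)$, and each $u_l$ is a function of $(y,G\mathsf e_\cdot)$.
- Each program vector so far, and each $X^\top\hat u_l$, is up to $o(1)$ the same linear combination of the $\hat e_\cdot$ as its limit is of the $\mathsf e_\cdot$.
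- Each $X^\top\hat u_l$ lies in the span of the $\hat e_\cdot$. Conditionally on $(y,\hat u_\cdot,\hat e_\cdot,X\hat e_\cdot)$, the matrix $X$ has the law of $XP_{\hat e}+P_{\hat u}^\perp\tilde XP_{\hat e}^\perp$, where $\tilde X$ is an independent copy.

Start with $p=0$ and the columns of $\theta^*$. For a new multiplication by $X^\top$, subtract from the argument its projection on the $\hat u_\cdot$. If the remainder tends to zero, it is negligible because $\|X\|=O(1)$. Otherwise normalize it to $\hat u_{p+1}$, with limit $u_{p+1}$.

The coefficient of $X^\top\hat u_{p+1}$ on $\hat e_l$ tends to $\gamma\mathbb E[u_{p+1}\mathsf{Xe}_l]=\gamma\mathbb E[u_{p+1}G\mathsf e_l]$. These are the coordinates of $\gamma G^*u_{p+1}$, which lies in the span of the $\mathsf e_\cdot$. The remaining component $P_{\hat e}^\perp\tilde X^\top\hat u_{p+1}$ has norm tending to $\sqrt\gamma$. Let $\hat e$ be its direction. Conditioning on it,
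$$X\hat e=(\gamma^{-1/2}+o(1))\hat u_{p+1}+P_{\hat u}^\perp\tilde g,$$
where $\tilde g$ is an independent standard Gaussian vector. This matches $\mathsf XJu_{p+1}=\gamma^{-1/2}u_{p+1}+GJu_{p+1}$ and completes the induction. ∎

### B.2. Extracting diagonals

For $b\in L^\infty(\Omega)$, set $\mathsf K_j=\mathsf X\mathsf A_b^j\mathsf X^\top$ and
$$\Delta_0=1,\qquad\Delta_1=b+\gamma\mathbb Eb,\qquad\Delta_2=\Delta_1^2+\gamma\mathbb Eb^2 .$$

**Lemma B.2.** For $j=0,1,2$, we have $\|1_E(\mathsf K_j-\Delta_j)1_E\|\to0$ uniformly over events $E$ as $\mathbb P(E)\to0$.

*Proof.* The operators are self-adjoint, so it suffices to consider quadratic forms at unit vectors $u$ supported on $E$. Put $g=GJu$. By Hölder's inequality, $\|1_EG\|\le(3\mathbb P(E))^{1/4}$. So $G^*u$, $G^*(bu)$ and $1_Eg$ are $o(1)$, and
$$\mathsf{XX}^\top u=u+\sqrt\gamma\,g+o(1).$$
This settles $j=0$.

The entries of $G^*bG-(\mathbb Eb)I$ are, up to normalization, the second-order Hermite coefficients of $b$. This operator is therefore Hilbert–Schmidt. Compact subsets of $L^2$ are uniformly square-integrable, so $\|1_EJ^*(G^*bG-\mathbb Eb)\|=o(1)$. Taking adjoints,
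$$G^*(bg)=(\mathbb Eb)Ju+o(1),\qquad\mathbb E[bg^2]=\mathbb Eb+o(1),$$
and likewise for $b^2$. Hence
$$\langle u,\mathsf K_1u\rangle=\mathbb E[b(\mathsf{XX}^\top u)^2]=\mathbb E[\Delta_1u^2]+o(1).$$
Moreover, $\mathsf A_b\mathsf X^\top u=\sqrt\gamma J(\Delta_1u+\sqrt\gamma\,bg)+o(1)$. Thus $\langle u,\mathsf K_2u\rangle=\gamma^{-1}\|\mathsf A_b\mathsf X^\top u\|^2=\mathbb E[\Delta_2u^2]+o(1)$. ∎

**Proposition B.3.** Let $\mathcal C\subset H$ be a closed subspace with $\mathsf V(\mathcal C)\subset\mathcal C$. Let
$$\mathcal A=\{a\in L^\infty(\Omega):\mathsf A_a\mathcal C\subset\mathcal C\},$$
and let $\mathcal G$ be the completed $\sigma$-algebra generated by $\mathcal A$. Then $y$ and every element of $\mathsf X\mathcal C$ are $\mathcal G$-measurable, and $\mathsf X^\top L^2(\mathcal G)\subset\mathcal C$.

*Proof.* The set $\mathcal A$ is a linear space, closed under bounded pointwise convergence. Differentiating $\mathsf V$ along $\mathcal C$ shows that $f'(z,y)\in\mathcal A$ for all $z\in\mathsf X\mathcal C$.

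**Step 1: A plane with a density.** Define
$$u_1=f(0,y),\qquad z_1=\mathsf{XX}^\top u_1,\qquad u_2=f(z_1,y),\qquad z_2=\mathsf{XX}^\top u_2 .$$
Then $z_1,z_2\in\mathsf X\mathcal C$. The variable $z_1$ is a function of $(w,\zeta)$ plus the independent nondegenerate Gaussian $\sqrt\gamma GJu_1$. Since $f(\cdot,y)$ is not constant, $u_2$ is not a multiple of $u_1$. So $z_2$ is a function of $(w,\zeta,GJu_1)$ plus another independent nondegenerate Gaussian.

Thus $(z_1,z_2)$ has a density. Write $z_\alpha=z_1\cos\alpha+z_2\sin\alpha=r\sin(\alpha-\vartheta)$, where $r>0$ a.s. and $\vartheta$ has a density.

**Step 2: Weights on thin wedges.** For $s\ge1$, put
$$a_\alpha=f'(sz_{\alpha+1/s},y)-f'(sz_\alpha,y)\in\mathcal A,\qquad\rho_s=s\int_0^{2\pi}a_\alpha^2\,d\alpha .$$
The $a_\alpha$ are bounded, and $s\int|a_\alpha|\,d\alpha\le2\int|f''(\xi,y)|\,d\xi$. Hence $\rho_s\le C$. Let $\rho$ be a weak-* limit of $\rho_s$ along a sequence $s\to\infty$. Substituting $\alpha=\vartheta+t/s$ and using Fatou's lemma,
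$$\rho\ge\int\big(f'(rt+r,y)-f'(rt,y)\big)^2dt>0\quad\text{a.s.}$$
The integral is positive because $f'(\cdot,y)$ is nonconstant and has a limit at infinity, so it is not periodic.

Let $E_\alpha=\{|z_\alpha|\le\delta r\}$. Then $\sup_\alpha\mathbb P(E_\alpha)\to0$ as $\delta\to0$. Off $E_\alpha$, and for $s\ge2/\delta$, Assumption 2.3(a) gives $|a_\alpha|\le Cr/(s\delta r)^2$. So for fixed $\delta$, the variables $s\int a_\alpha^21_{E_\alpha^c}\,d\alpha$ tend to zero boundedly and pointwise.

**Step 3: Products.** Let $b\in\mathcal A$, $\mathsf c\in\mathcal C$ and $\mathsf c'\perp\mathcal C$. Put $u=\mathsf{Xc}$ and $u'=\mathsf{Xc}'$. The operator $\mathsf A_{a_\alpha}\mathsf A_b^j\mathsf A_{a_\alpha}$ preserves $\mathcal C$, so $\langle a_\alpha u',\mathsf K_ja_\alpha u\rangle=0$. Therefore
$$\mathbb E[\rho_s\Delta_juu']=s\int_0^{2\pi}\langle a_\alpha u',(\Delta_j-\mathsf K_j)a_\alpha u\rangle\,d\alpha .$$
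Split each $a_\alpha$ over $E_\alpha$ and its complement. By Cauchy–Schwarz and Step 2, the terms involving the complement vanish as $s\to\infty$. The remaining term is at most
$$C\|u\|\|u'\|\sup_\alpha\|1_{E_\alpha}(\mathsf K_j-\Delta_j)1_{E_\alpha}\|.$$
By Lemma B.2, this vanishes as $\delta\to0$. Hence $\mathbb E[\rho\Delta_juu']=0$, which says that $\rho\Delta_j\in\mathcal A$.

Taking $j=0,1,2$ and polarizing, we find that $\rho$, $\rho b$ and $\rho bb'$ lie in $\mathcal A$ for all $b,b'\in\mathcal A$. So $\rho\mathcal A$ is an algebra contained in $\mathcal A$, and it contains $\rho^2$. Since $\rho>0$, the constant $1$ is a bounded pointwise limit of polynomials in $\rho^2$ without constant term, and $\rho\mathcal A$ generates $\mathcal G$. The monotone class theorem gives $\mathcal A=L^\infty(\mathcal G)$.

**Step 4: Identifying the sample.** For $\mathsf c\in\mathcal C$, let $z=(z_1,\mathsf{Xc})$, which is nonzero a.s. We claim that the continuous map
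$$(z,y)\mapsto\big(f'(v^\top z,y)\big)_{v\in\mathbb Q^2}$$
is injective on $(\mathbb R^2\setminus\{0\})\times\mathcal Y$. If $(z,y)$ and $(\tilde z,\tilde y)$ have the same image, then $z$ and $\tilde z$ are parallel, since otherwise $f'(\cdot,y)$ would be constant. Assumption 2.3(c) then forces the two points to agree.

The domain is $\sigma$-compact, so the inverse is Borel, and $(z,y)$ is $\mathcal G$-measurable. Finally, $\mathsf X^\top(az_1)\in\mathcal C$ for all $a\in L^\infty(\mathcal G)$, and these products $az_1$ are dense in $L^2(\mathcal G)$. ∎

### B.3. Proofs of Theorems 2.5 and 2.6

*Proof of Theorem 2.5.* Consider all fixed expressions built from $0$ by linear combinations and applications of $V$. By Lemma A.3, each is reachable in the bounded regime with positive flow times. Let $\mathcal C$ be the closure of the set of their limits. It is a closed subspace preserved by $\mathsf V$.

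By Proposition B.3 and induction, the limit of each $c^j$ in (2) lies in $\mathcal C$. By Lemma B.1, one of the expressions is then within $\epsilon/2$ of $\hat\theta$ w.h.p. Apply $D_0$ to erase the initialization, and then use Lemma A.2. ∎

**Lemma B.4.** Let $\mathcal C$ and $\mathcal G$ be as in Proposition B.3. Suppose that $\mathsf m\in\mathcal C^{k^*}$ has Gram matrices $\langle\mathsf m,\mathsf m\rangle=\langle\mathsf m,\mathsf e\rangle=Q\prec I$, and that $G\mathsf m$ is $\mathcal G$-measurable. Then some $\mathsf m'\in\mathcal C^{k^*}$ has the same properties with $\mathrm{SE}(Q)$ in place of $Q$.

*Proof.* Take $\omega=G\mathsf m$ in (3). Then $g$ is $\mathcal G$-measurable, $\mathbb E[g\omega^\top]=0$ and $\mathbb E[g(w-\omega)^\top]=\Psi\,(I-Q)$, where $\Psi=\Psi(Q)$. Since $g$ is a function of $(\omega,w,\zeta)$, it follows that $G^*g=\Psi\,(\mathsf e-\mathsf m)$. Set
$$\mathsf m'=(I+\gamma\Psi)^{-1}(\mathsf X^\top g+\gamma\Psi\mathsf m)=(I+\gamma\Psi)^{-1}(\sqrt\gamma Jg+\gamma\Psi\mathsf e).$$
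The first form shows that $\mathsf m'\in\mathcal C^{k^*}$. The second gives both Gram matrices, and shows that $G\mathsf m'=\mathsf{Xm}'-(I+\gamma\Psi)^{-1}g$ is $\mathcal G$-measurable. ∎

*Proof of Theorem 2.6.* Iterate Lemma B.4 $t$ times from $\mathsf m=0$. This gives $a^\top\mathsf m\in\mathcal C$ with $\|a^\top\mathsf m-a^\top\mathsf e\|^2=1-a^\top Q_ta$. Conclude as in the proof of Theorem 2.5. ∎

## Appendix C. Isolating individual samples

We now work in the polynomial regime, under the assumptions of Section 2.4.

**Proposition C.1.** The following holds on a set $\mathcal E$ of probability tending to one. The matrix $X^\top X$ is accessible. Moreover, let
$$\alpha_i=y_i\,P(y_i,\|x_i\|_2^2,x_i^\top c),$$
where $c$ is reachable and $P$ is a polynomial of fixed degree with tame deterministic coefficients. Then $\sum_i\alpha_ix_i$ is reachable and $\sum_i\alpha_ix_ix_i^\top$ is accessible.

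*Proof.* **Step 1: Separation.** Put
$$u_i=f(0,y_i),\qquad a=V(0),\qquad b=X^\top Xa,\qquad p_i=x_i^\top a,\qquad q_i=x_i^\top b .$$
Rotate $\theta^*$ to the first axis, and condition on the first column of $X$ and on the labels. W.h.p. at least four of the $|u_m|$ exceed a fixed positive constant.

The quantities $p_i$, $q_i-\tau p_i$ and $p_iq_l-p_lq_i$, for $i\ne l$, are polynomials of degrees $2$, $4$ and $6$ in the remaining entries. For distinct row indices, they contain respectively the top-degree terms
$$u_mX_{i2}X_{m2},\qquad u_{m''}X_{i3}X_{m'3}X_{m'4}X_{m''4},\qquad u_mu_{m''}X_{i2}X_{m2}X_{l3}X_{m'3}X_{m'4}X_{m''4}.$$
A multilinear term of top degree is also a term of the Hermite expansion. So each polynomial has $L^2$ norm at least a constant times $d^{-3}$.

The Carbery–Wright inequality [CW01] states that a Gaussian polynomial $Z$ of degree $r$ satisfies $\mathbb P(|Z|\le t\|Z\|_{L^2})\le Crt^{1/r}$. Let $\tau_i=q_i/p_i$. By a union bound, for some $C_1\ge1$, w.h.p.
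$$d^{-C_1}\le|p_i|\le d^{C_1},\qquad|\tau_i|\le d^{C_1},\qquad|\tau_i-\tau_l|\ge d^{-C_1}\quad(i\ne l).$$
Cover $[-d^{C_1},d^{C_1}]$ by a grid of spacing $\Delta=d^{-4C_1}$, and set $c_\tau=b-\tau a$. A second union bound gives $|x_i^\top c_\tau|\ge d^{-C_2}$ for some $C_2$, all $i$ and all grid points $\tau$. Add these conditions to $\mathcal E$.

**Step 2: Half-spaces.** Up to errors exponentially small in $|\xi|$,
$$f(\xi,y)=(\xi-y)1_{\xi>0},\qquad f'(\xi,y)=1_{\xi>0}.$$
Let $s$ be a large power of $d$. Then $\nabla^2R(sa)+\nabla^2R(-sa)$ approximates $X^\top X$. So $X^\top X$ is accessible, and each $c_\tau$ is reachable. Likewise, $\nabla^2R(sc_\tau)$ and $V(2sc_\tau)-2V(sc_\tau)$ approximate
$$H_\tau=\sum_{i:\,x_i^\top c_\tau>0}x_ix_i^\top,\qquad g_\tau=\sum_{i:\,x_i^\top c_\tau>0}y_ix_i .$$

A grid cell $\mathcal I=(\tau,\tau+\Delta)$ contains at most one $\tau_i$. If it contains $\tau_i$, then
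$$\Pi_{\mathcal I}:=H_\tau-H_{\tau+\Delta}=\mathrm{sign}(p_i)\,x_ix_i^\top,\qquad g_{\mathcal I}:=g_\tau-g_{\tau+\Delta}=\mathrm{sign}(p_i)\,y_ix_i .$$
Both vanish for an empty cell. Below, objects attached to a cell are written for an occupied cell, and expressions containing $x_i$ are read as zero for an empty one. The same word is used in both cases.

**Step 3: One unsaturated sample.** Let $P_{\mathcal I}$ be the orthogonal projection on $x_i$, so that $\Pi_{\mathcal I}^2=\|x_i\|_2^4P_{\mathcal I}$. Fix a real number $r$. Since $\|x_i\|_2^2=1+O(d^{-1/3})$, Taylor expansion of $t^{r/4-1}$ at $t=1$ approximates $\|x_i\|_2^rP_{\mathcal I}$ to any polynomial accuracy by a fixed-degree polynomial in $\Pi_{\mathcal I}^2$. By Lemma A.4, the matrix $\|x_i\|_2^rP_{\mathcal I}$ preserves reachability.

In particular, $c_{\mathcal I}=c_\tau-P_{\mathcal I}c_\tau$ is reachable. It satisfies $x_i^\top c_{\mathcal I}=0$, while for $l\ne i$,
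$$|x_l^\top c_{\mathcal I}|\ge|p_l||\tau_l-\tau|-2|p_i|\Delta\ge d^{-2C_1}/2 .$$

**Step 4: A ring of weights.** Call $(\alpha_i)$ *available* if the vectors $\alpha_ix_i$, indexed by cells, are reachable. Available weights are closed under tame linear combinations and under multiplication by $\|x_i\|_2^r$. The weights $y_i$ and $x_i^\top c$ are available, because
$$\Pi_{\mathcal I}g_{\mathcal I}=\|x_i\|_2^2\,y_ix_i,\qquad\|x_i\|_2^2P_{\mathcal I}c=(x_i^\top c)x_i .$$

Let $\alpha$ be available, and put $z_{\mathcal I}=\alpha_ix_i/\|x_i\|_2^2$. By Step 3,
$$\nabla^2R(sc_{\mathcal I}+\delta z_{\mathcal I})-\nabla^2R(sc_{\mathcal I})=\big(f'(\delta\alpha_i,y_i)-f'(0,y_i)\big)x_ix_i^\top$$
up to a superpolynomially small error. Divide by $\delta f''(0,y_i)=\frac32\delta\sigma''(0)$, which is deterministic, and take $\delta$ polynomially small. This shows that $\alpha_ix_ix_i^\top$ is accessible.

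Applying this matrix to $\alpha_i'x_i/\|x_i\|_2^2$ shows that available weights are closed under products. So the weights in the statement are available, and summing over cells finishes the proof. ∎

## Appendix D. Recovery without a warm start

### D.1. Proof of Theorem 2.7

Say that random vectors $c\in\mathbb R^d$ *track* $\mathsf c\in H$ if, for every $\delta>0$, some program vector is within $\delta$ of $c$ w.h.p. and has its limit within $\delta$ of $\mathsf c$. The conclusions of Lemma B.1 extend to such vectors. Tracking is preserved by linear combinations and by $V$.

**Step 1: A polynomial preprocessing.** Since $\gamma\mathbb E\psi_*^2>1$, there is $s\in(0,1)$ such that $\psi=s\psi_*$ satisfies
$$\gamma\mathbb E[\psi\psi_*]>1>\gamma\mathbb E\psi^2,\qquad\psi\ge-s .$$
Approximate $\psi$ in $L^2$ by a continuous function of $y$ that is at least $-s$. Then approximate $\psi/(1+\psi)$ uniformly on $\mathcal Y$ by a polynomial $p<1$. The two strict inequalities persist for $\psi=p/(1-p)$.

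Replacing $p$ by $\chi p$ with $\chi\in(0,1)$ decreases $|\psi|$ pointwise. By the intermediate value theorem, we may therefore arrange that
$$\psi=\frac p{1-p},\qquad\gamma\mathbb E[\psi(y)(w^2-1)]=1,\qquad\gamma\mathbb E\psi^2<1.\tag{6}$$
By Proposition C.1, $A=X^\top\mathrm{diag}(p(y))X$ is accessible. Put $\Lambda=1+\gamma\mathbb E\psi$.

**Step 2: An eigenvector.** We use a linear AMP iteration, as in [MV21]. Set
$$\mathsf v_0=\mathsf e,\qquad\mathsf v_{j+1}=\mathsf e+\sqrt\gamma J(\psi G\mathsf v_j).$$
On $\mathsf e^\perp$, the linear part of this map has norm $(\gamma\mathbb E\psi^2)^{1/2}<1$. So $\mathsf v_j$ converges to some $\mathsf v$. By (6), $\gamma G^*(\psi G\mathsf v_j)=\gamma(\mathbb E\psi)\mathsf v_j+\mathsf e$. Hence
$$\mathsf v_{j+1}=\mathsf X^\top(\psi G\mathsf v_j)-\gamma(\mathbb E\psi)\mathsf v_j,\qquad G\mathsf v_{j+1}=\mathsf{Xv}_{j+1}-\psi G\mathsf v_j .$$
Thus each $\mathsf v_j$ is the limit of a program vector. Letting $j\to\infty$ gives
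$$G\mathsf v=(1-p)\mathsf{Xv},\qquad\mathsf A_p\mathsf v=\Lambda\mathsf v .$$

**Step 3: A spectral gap.** Let $\Xi$ be the restriction of $X$ to the orthogonal complement of $\theta^*$. It is independent of $y$. By interlacing, $\lambda_2(A)\le\lambda_{\max}(\Xi^\top\mathrm{diag}(p)\Xi)$. We use the standard edge bound
$$\lambda_{\max}(\Xi^\top\mathrm{diag}(p)\Xi)\le\frac1\chi+\gamma\,\mathbb E\frac p{1-\chi p}+o(1),\qquad\text{for }\chi>0,\ \max_{\mathcal Y}\chi p<1.\tag{7}$$

To verify it, take a constant $C>1+\sqrt\gamma$. W.h.p. the negative of the left side is at least
$$\min_{\|v\|_2=1,\ \|z\|_2\le C}\ \max_{\|u\|_2\le C'}\Big\{u^\top(\Xi v-z)-\sum_ip(y_i)z_i^2\Big\}.$$
Gordon's comparison (see [TOH15]) replaces $u^\top\Xi v$ by $(u^\top g+\|u\|_2\,v^\top g')/\sqrt d$, for independent standard Gaussian vectors $g,g'$, at the cost of a factor two in lower-tail probabilities. The inner maximum is then at least
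$$C'\big(\|z-g/\sqrt d\|_2-1-o(1)\big)_+-\sum_ip(y_i)z_i^2 .$$
Apply $pz^2\le p\omega^2/(1-\chi p)+(z-\omega)^2/\chi$ with $\omega=g_i/\sqrt d$, and take $C'$ large. This gives (7).

At $\chi=1$, the bound in (7) equals $\Lambda$ and has derivative $\gamma\mathbb E\psi^2-1<0$. Hence $\lambda_2(A)\le\Lambda-3c_0$ w.h.p., for some $c_0>0$. The program vectors of Step 2 are approximate eigenvectors with eigenvalue $\Lambda$. So $\lambda_1(A)\to\Lambda$, and the top eigenvector $v$, normalized by $\langle v,\theta^*\rangle=d$, tracks $\mathsf v$.

**Step 4: Reaching the eigenvector.** Changing the sign of any $x_i$ preserves $A$ and the law of the data. Thus
$$\langle V(0),v\rangle=\sum_if(0,y_i)\,x_i^\top v$$
is conditionally a sum with independent uniform signs. Since $\mathsf{Xv}\ne0$ a.s., w.h.p. a positive fraction of the terms exceed a positive constant in absolute value. The Erdős–Littlewood–Offord inequality then gives $|\langle V(0),v\rangle|\ge1$ w.h.p.

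With $t=(2/c_0)\log d$, Lemma A.4 shows that
$$c=\exp\big(t(A-(\Lambda-2c_0)I)\big)V(0)$$
is reachable. By Step 3, $c=\varsigma\,(v+o(1))$ for a random scalar with $|\varsigma|\to\infty$.

The data have the same law under $\theta^*$ and $-\theta^*$, and this exchange flips $\varsigma$. It therefore suffices to argue on the event $\{\varsigma>0\}$. There, the weights $f'(x_i^\top c,y_i)$ are bounded, and all but a vanishing fraction equal $1\{x_i^\top v>0\}+o(1)$. Hence the accessible matrix $\nabla^2R(c)$ acts on tracked vectors as $\mathsf A_b$, where $b=1\{\mathsf{Xv}>0\}$.

**Step 5: Message passing.** Let $\mathcal C$ be the smallest closed subspace preserved by $\mathsf V$ and $\mathsf A_b$. On $\{\varsigma>0\}$, a dense subset of $\mathcal C$ is tracked by reachable vectors. By Proposition B.3, $\mathcal C$ is preserved by $\mathsf A_p$ and contains $\mathsf c_0=\mathsf X^\top(2b-1)$. Moreover,
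$$\langle\mathsf c_0,\mathsf v\rangle=\gamma\mathbb E|\mathsf{Xv}|>0 .$$
The gap in Step 3 passes to the closure of the program limits, which is invariant under $\mathsf A_p$. So $e^{t(\mathsf A_p-\Lambda)}\mathsf c_0$ tends to a nonzero multiple of $\mathsf v$ as $t\to\infty$, and $\mathsf v\in\mathcal C$.

Now $\mathsf m=\mathsf v/\|\mathsf v\|^2$ satisfies the hypotheses of Lemma B.4 with $q_0=\|\mathsf v\|^{-2}\in(0,1)$. Let $q_{j+1}=\mathrm{SE}(q_j)$. By Lemma A.2, applied after $D_0$, SGD attains the error $1-q_j+\epsilon$ for each $j$.

It remains to show that $\sup_jq_j\ge q_+>0$. Write $\omega=qw+\sqrt{q(1-q)}\,g$ with $g\sim\mathcal N(0,1)$ independent of $(w,y)$. Then
$$(1-q)^2\Psi(q)=\sup_\varphi\big\{2\mathbb E[\varphi(\omega,y)(w-\omega)]-\mathbb E\varphi(\omega,y)^2\big\},$$
over continuous $\varphi$ of linear growth. So $\mathrm{SE}$ is lower semicontinuous. If $\sup_jq_j<q_+$, the $q_j$ would increase to a limit $q<q_+$ with $\mathrm{SE}(q)\le q$, a contradiction. Taking $\varphi=\omega\phi(y)$ with $\phi$ close to $\psi_*$ in $L^2$ gives $\liminf_{q\to0}\mathrm{SE}(q)/q\ge\gamma\mathbb E\psi_*^2>1$. Hence $q_+>0$. ∎

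### D.2. Proof of Theorem 2.8

**Lemma D.1.** Let $n\ge d$. Let $(\alpha_i,g_i)$ be independent pairs with $g_i\sim\mathcal N(0,I_d)$ and $\|\alpha_i\|_{L^p}\le\nu p^r$ for all $p\ge1$. Then w.h.p.
$$\Big\|\frac1n\sum_i\big(\alpha_ig_ig_i^\top-\mathbb E[\alpha_ig_ig_i^\top]\big)\Big\|\le C_r\nu\Big(\sqrt{d/n}+(\log n)^rd/n\Big).$$

*Proof.* Truncate $\alpha_i$ at $B=C\nu(\log n)^r$. For large $C$, this changes no term w.h.p., and it changes each mean by $O(\nu/n)$. For a unit vector $u$ and $p\ge2$, Cauchy–Schwarz bounds the $p$-th absolute moment of the truncated $\alpha_i(u^\top g_i)^2$ by $C^pp!\,\nu^2B^{p-2}$. Apply Bernstein's inequality on a $1/4$-net of size $9^d$. ∎

We use a variant of the partial trace estimator of [DPLB24]. Put
$$g_i=\sqrt d\,x_i,\qquad N_i=\|g_i\|_2^2-d,\qquad\bar\theta=\theta^*/\sqrt d .$$
Polynomials are dense in $L^2(y)$ and $\mathbb E\,\mathrm{He}_k(w)=0$. So there is a polynomial $\mathcal T$ with $\mathcal T(0)=0$ and $\mathbb E[\mathcal T(y)\mathrm{He}_k(w)]=1$.

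Let $P$ be a polynomial on $\mathbb R^d$ of degree at most $k$, with degree-$k$ part $P_k$. Expanding $\mathbb E[P(g_i)\mid\bar\theta^\top g_i]$ in Hermite polynomials gives
$$\mathbb E[\mathcal T(y_i)P(g_i)]=\mathbb E\mathcal T(y_i)\,\mathbb EP(g_i)+P_k(\bar\theta).\tag{8}$$

**Even $k$.** Let
$$M=\frac1n\sum_i\mathcal T(y_i)N_i^{k/2-1}g_ig_i^\top .$$
By (8), $\mathbb EM=\mu I+\bar\theta\bar\theta^\top$ for a tame deterministic $\mu$. Lemma D.1 applies with $\nu=O(d^{(k-2)/4})$. Its second term is at most of the order of the first, because $r=0$ when $k=2$ and $n\ge d^{3/2}$ otherwise. Hence
$$\|M-\mu I-\bar\theta\bar\theta^\top\|\le C'\sqrt{d^{k/2}/n}+o(1).\tag{9}$$

**Odd $k$.** Let $v_l=\mathcal T(y_l)N_l^{(k-1)/2}g_l$ and $\bar v_i=(n-1)^{-1}\sum_{l\ne i}v_l$. Set $\mu=0$ and
$$M=\frac1n\sum_i\mathcal T(y_i)N_i^{(k-3)/2}(g_i^\top\bar v_i)\,g_ig_i^\top .$$
Then $M-\bar\theta\bar\theta^\top$ is a U-statistic of order two. By the decoupling inequality [dM95], the tail of its norm is bounded, up to universal constants in the level and the probability, by the tail obtained when the $v_l$ are computed from an independent sample.

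For that sample, (8) gives $\mathbb Ev_l=\bar\theta$. Also
$$\mathbb E\|v_l\|_2^2=O(d^{(k+1)/2}),\qquad\mathbb E(\bar\theta^\top v_l)^2=O(d^{(k-1)/2}),$$
and $\max_l\|v_l\|_2=o(n)$ w.h.p. By Chebyshev's inequality, outside an event of any prescribed small probability,
$$\max_i\|\bar v_i\|_2=O(d^{1/4}),\qquad\max_i|\bar\theta^\top\bar v_i-1|=o(1).$$
Condition on the independent sample. By (8), the $i$-th term has mean $(\bar\theta^\top\bar v_i)\bar\theta\bar\theta^\top$. Lemma D.1 applies again with $\nu=O(d^{(k-2)/4})$. So (9) holds with probability at least $1-\epsilon/2$, with $C'$ depending on $\epsilon$.

**Conclusion.** In both cases $M$ is accessible by Proposition C.1. For odd $k$, apply the proposition first to reach $\sum_lv_l$, and note that the omitted term $g_i^\top v_i$ is a polynomial in $(y_i,\|x_i\|_2^2)$.

Choose $C$ so that the right side of (9) is below $\min(\epsilon,1)/10$, and add this bound to $\mathcal E$. Then $M-\mu I$ has top eigenvalue at least $9/10$, and all its other eigenvalues are at most $1/10$. Its unit top eigenvector $v$ satisfies $|v^\top\bar\theta|\ge1-\epsilon/2$.

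W.h.p. $|\theta^0|\le2$ and $|v^\top\theta^0|\ge1/d$. So $\exp(4\log d\,(M-\mu I))\theta^0$ has size tending to infinity and direction $\pm v+o(1)$. Lemmas A.4 and A.2 provide a polynomial schedule that applies this map. ∎
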